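# Analog-to-Information Conversion at the Edge of Chaos: Acquisition Time of a Randomly Driven Logistic Receiver

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dynamical system can serve as the front end of an Analog-to-Information (A2I) receiver: a sparse signal enters a nonlinear feedback loop whose state is sampled below the Nyquist rate. This report asks how chaotic the loop should be. We treat the logistic map with gain $1<r\le4$, taken modulo one and driven by a known uniform random sequence. The input is a fixed, weak sum of $k$ sinusoids from a finite dictionary. The initial state is unknown, and the converter makes arbitrary errors of a fixed, sufficiently small size. We determine, as $\epsilon\to0$, the time needed to confine all inputs consistent with the samples to within $\epsilon$ of the true one. The best gain is $r=e$, where the Lyapunov exponent vanishes. There the time, divided by $\log^2(1/\epsilon)$, converges in distribution to a sum of $2k+2$ independent Brownian exit times. The linearized model predicts $2k$, because it misses false solutions created by the folds of the map. At every other gain the time is $\epsilon^{-|\kappa|+o(1)}$, where $\kappa$ is the nonzero root of $r^\kappa=1+\kappa$. These results concern the information in the samples; no efficient decoder is given.

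## 1. INTRODUCTION

A receiver with a slow analog-to-digital converter (ADC) must carry information from one sample time to the next in analog form. Forsythe *et al.* [1] proposed using a driven dynamical system for this purpose and recovered superimposed tones from a downsampled logistic map. Their model allows part of the drive to be known. Their reconstruction uses a linearization, and they left the system parameters unoptimized.

The choice of loop gain is not obvious. A contracting loop forgets its unknown state but does little to amplify a weak input. A chaotic loop amplifies the input, but it amplifies the uncertainty in the state just as fast. We settle this trade for the full nonlinear logistic loop, under the assumptions of Section 2.1.

**The Critical Gain** With a uniform random drive, the logarithm of the accumulated loop gain is a random walk. A long descent of the walk erases the unknown state, and the following ascent amplifies the input received near the bottom. Each valley therefore makes one very precise measurement. At $r=e$ the walk has no drift, and valleys of depth $\log(1/\epsilon)$ arrive in time of order $\log^2(1/\epsilon)$. We show that $k$ unknown coefficients require $k+1$ valleys. With only $k$, a wrong input can imitate the true one by passing on the other side of a fold.

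**Other Gains** When the walk has a drift, one side of every deep valley is a rare event. The error then decreases only as a power of the observation time, and we find that power.

**Connections to Earlier Work** Xi, Chen and Liu [2] gave a local identifiability condition for chaotic A2I converters in terms of a sensitivity matrix. We know of no earlier global accuracy law for such a receiver. The role of folds in shadowing and parameter estimation for undriven maps is studied in [3,4], and polynomial limits on parameter accuracy for hyperbolic maps appear in [5]. Sigma-delta methods attain root-exponential and even exponential accuracy [6,7], but they feed the quantizer output back into the loop. Here the ADC is outside the loop.

Several of our tools have established origins. The root $\kappa$ is familiar from random linear recursions [8]. It also governs the separation of two trajectories under a common drive [9,10]. In particular, [10] treats the transition to chaos for circle maps without folds, and our Lemma 3 is in the spirit of the martingale estimates used there. The valley decomposition comes from random walks in random environments [11], and its Brownian renewal structure is due to Neveu and Pitman [12].

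Section 2 gives the model and results. Section 3 analyzes one valley, and Section 4 derives the performance bounds.

## 2. THE DRIVEN LOGISTIC RECEIVER

### 2.1 SIGNAL AND RECEIVER MODEL

Let $f(x)=rx(1-x)$ on $[0,1]$, extended with period one, where $1<r\le4$. The state obeys

$$x_{n+1}=f(x_n)+w_n+y_n \pmod 1. \tag{1}$$

The variables $x_0,w_0,w_1,\dots$ are independent and uniform on $[0,1)$. The receiver knows the drive $w$ but not $x_0$. The wraparound and the uniform drive are our modeling choices and are not assumed in [1]. The ADC reports $x_0,x_l,x_{2l},\dots$, each with an arbitrary error of at most $\Delta>0$ modulo one.

The dictionary consists of $p$ linearly independent real sinusoids. Let $U$ be their span and $\|u\|=\sup_n|u_n|$. An input is *admissible* if it uses at most $k$ dictionary elements and has norm at most $A$. The true input $y$ is fixed, uses exactly $k\ge1$ elements, and has $\|y\|<A$. These $k$ elements span $U_y$.

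An admissible $y'$ is *confusable at time $N$* if, from some initial state, its trajectory is within $2\Delta$ of the true one at all sample times up to $N$. The *acquisition time* is

$$T(\epsilon)=\min\{N:\ \|y'-y\|\le\epsilon\ \text{for every } y' \text{ confusable at time } N\}. \tag{2}$$

From this time on, every admissible estimate consistent with the samples is accurate to $\epsilon$. Before it, one ADC record can be explained by two inputs more than $\epsilon$ apart.

**Throughout, $\Delta$ and $A$ are fixed and lie below a threshold depending only on $r$, $l$ and the dictionary.**

### 2.2 SUMMARY OF RESULTS

Let $\tau_j$ be the sum of $j$ independent exit times from $[-1,1]$ of standard Brownian motion started at zero. It has mean $j$ and Laplace transform $(\cosh\sqrt{2s})^{-j}$.

**Theorem 1** *In the model of Section 2.1 with $r=e$, the ratio $T(\epsilon)/\log^2(1/\epsilon)$ converges in distribution to $\tau_{2k+2}$ as $\epsilon\to0$. If (1) is replaced by its linearization about the true trajectory, the limit is $\tau_{2k}$.*

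**Theorem 2** *In the same model with $r\ne e$, let $\kappa$ be the nonzero root of $r^\kappa=1+\kappa$. Then almost surely*

$$\lim_{\epsilon\to0}\frac{\log T(\epsilon)}{\log(1/\epsilon)}=|\kappa|.$$

The limits do not involve the downsampling factor, the ADC precision or the size of the dictionary. Table 1 gives examples. For comparison, a linear front end of bounded gain has an error floor in this model, since ADC errors can hide any response smaller than $\Delta$.

| Gain $r$ | $2$ | $9/4$ | $e$ | $27/8$ | $4$ |
|---|---|---|---|---|---|
| $\kappa$ | $1$ | $1/2$ | $0$ | $-1/3$ | $-1/2$ |
| Error after $N$ steps | $N^{-1}$ | $N^{-2}$ | $\exp(-\sqrt{N/\tau_{2k+2}})$ | $N^{-3}$ | $N^{-2}$ |

**TABLE 1.** Accuracy, to leading order in the logarithm. The entry for $r=e$ holds in distribution.

## 3. VALLEYS AS MEASUREMENTS

This section shows that one deep valley rejects a small ball of wrong inputs with high probability. The letter $C$ denotes constants, possibly different at each occurrence, that do not depend on $\epsilon$, on the depth of a valley or on time indices.

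### 3.1 LINEARIZATION OF THE DIFFERENCE EQUATION

The drive makes the states $x_n$ independent and uniform. Define

$$g_n=r(1-2x_n),\qquad G_n=\prod_{j<n}g_j,\qquad S_n=\log|G_n|,\qquad d_n=\operatorname{dist}(x_n,\tfrac12\mathbb Z).$$

Then $2rd_n\le|g_n|\le4$. The steps of $S$ have mean $\log r-1$ and variance one, and they never exceed $\log r$. Also

$$M(\theta)=\mathrm E|g_n|^\theta=\frac{r^\theta}{1+\theta},\qquad\theta>-1.$$

Set $\kappa=0$ when $r=e$, and put $\theta_-=\min(\kappa,0)$ and $\theta_+=\max(\kappa,0)$. By strict convexity, $M<1$ strictly between $\theta_-$ and $\theta_+$, and $M>1$ outside $[\theta_-,\theta_+]$. Since $M(-1/2)=2/\sqrt r\ge1$, we have $\theta_-\ge-1/2$.

A trajectory with input $y+u$ differs from the true one by a solution of

$$z_{n+1}=f(x_n+z_n)-f(x_n)+u_n. \tag{3}$$

We say that $u$ *survives* on $[a,b]$ if (3) has a solution with $|z_n|\le\delta$ there. The constant $\delta\le1/10$ is fixed in Section 3.2.

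We require $4^l(2\Delta+2A)\le\delta$. Because $f$ is 4-Lipschitz, the difference cannot exceed $\delta$ or wrap around between two samples at which it is at most $2\Delta$. Thus $u$ survives on $[0,N]$ whenever $y+u$ is confusable at time $N$. Conversely, a solution with all $|z_n|\le\Delta$ makes an admissible $y+u$ confusable.

The function $|f'|$ extends to a $2r$-Lipschitz function, so

$$|f(x_n+z)-f(x_n)|\le(|g_n|+r|z|)\,|z|. \tag{4}$$

For $|z|\le d_n$ this difference equals $g_nz-rz^2$ and is monotone in $z$, with $|rz/g_n|\le|z|/(2d_n)$. Hence each value $v$ with $|v|\le d_n|g_n|/2$ is taken at a unique $z\in[-d_n,d_n]$, and

$$|z|\le\Big(1+\frac{2|v|}{d_n|g_n|}\Big)\frac{|v|}{|g_n|}. \tag{5}$$

For every $z$, the difference is within $8z^2/d_n$ of $g_nz$; when $|z|>d_n$ this follows from the Lipschitz bound.

For $a\le t\le b$, define the linear measurement

$$\Lambda_{a,t,b}(u)=\sum_{j=a}^{b-1}\frac{G_t}{G_{j+1}}u_j .$$

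Multiplying (3) by $G_t/G_{n+1}$ and summing gives

$$\Big|\frac{G_t}{G_b}z_b-\frac{G_t}{G_a}z_a-\Lambda_{a,t,b}(u)\Big|\le4\sum_{n=a}^{b-1}e^{S_t-S_n}\frac{z_n^2}{d_n^2}. \tag{6}$$

**Lemma 1**

*(a) Given $z_a$, let $B_n=|z_a|e^{S_n-S_a}+\|u\|\sum_{a<j\le n}e^{S_n-S_j}$. If $\sum_{a\le n<b}B_n/|g_n|\le1/16$, then $|z_n|\le2B_n$ on $[a,b]$.*

*(b) Given $z_b$, let $B_n=|z_b|e^{S_n-S_b}+\|u\|\sum_{n<j\le b}e^{S_n-S_j}$. If $\sum_{a\le n<b}B_n/d_n\le1/16$, then (3) has a solution on $[a,b]$, continuous in $(z_b,u)$, with $|z_n|\le2B_n$.*

*Proof.* We propagate a bound $|z_n|\le\pi B_n$, starting from $\pi=1$. While $\pi\le2$, a forward step multiplies $\pi$ by at most $1+8B_n/|g_n|$, by (4). A backward step exists and multiplies it by at most $1+4B_n/d_n$, by (5). Both products stay below two. ∎

The dictionary is almost periodic and the unit sphere of $U$ is compact. So there is a $J$ such that, for every $u\in U$, any $J$ consecutive times include one with $|u_n|\ge\|u\|/2$.

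Let $Q_t$ be the law under which the states are independent, with density $|f'|^{\theta_-}$ for $n<t$ and $|f'|^{\theta_+}$ for $n\ge t$. For $r=e$ this is the true law.

**Lemma 2** *Let $0<c<1$ and $b\ge t+J$. Under $Q_t$, every nonzero $u\in U$ satisfies $\mathrm E|\Lambda_{a,t,b}(u)|^{-c}\le C\|u\|^{-c}$.*

*Proof.* If $g$ has a bounded density on $[-4,4]$, then

$$\mathrm E|\alpha+R/g|^{-c}\le4^c\,\mathrm E|\alpha g+R|^{-c}\le C\max(|\alpha|,|R|)^{-c},$$

as is seen by separating the cases $|R|\ge8|\alpha|$ and $|R|<8|\alpha|$.

Write $\Lambda_{a,t,b}(u)=\alpha+R_t/g_t$, where $\alpha$ depends on states before $t$, $R_j=u_j+R_{j+1}/g_{j+1}$, and $R_{b-1}=u_{b-1}$. Choose $j\in[t,t+J)$ with $|u_j|\ge\|u\|/2$. Integrating over $g_t,g_{t+1},\dots$ in turn bounds the expectation by $C\,\mathrm E|R_j|^{-c}\le C|u_j|^{-c}$. ∎

The next lemma controls the distortion that accumulates when $z_n$ is too large for linearization.

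**Lemma 3** *Fix $0<c<1$, $q>1$ and $C_0>0$. Let $\beta_n>0$ be adapted to $(\mathcal F_n)$, let $X_n\ge1$ be $\mathcal F_{n+1}$-measurable, and let $\nu$ be a bounded stopping time. Suppose that for $n<\nu$ there are $\alpha_n\ge0$ with*

$$X_n\beta_{n+1}\ge\alpha_n\beta_n,\qquad \mathrm E[\alpha_n^c|\mathcal F_n]\ge q,\qquad \mathrm E[X_n^c|\mathcal F_n]\le1+C_0\beta_n^c,$$

*and that $\beta_n^c,\beta_{n+1}^c\le(q-1)/(2C_0)$. Then $\mathrm E[\prod_{n<\nu}X_n^c\,|\,\mathcal F_0]\le2$.*

*Proof.* Put $C_1=C_0/(q-1)$. For $n<\nu$,

$$\mathrm E[X_n^c(1-C_1\beta_{n+1}^c)|\mathcal F_n]\le1+(C_0-C_1q)\beta_n^c=1-C_1\beta_n^c .$$

Thus $(1-C_1\beta_n^c)\prod_{j<n}X_j^c$, stopped at $\nu$, is a supermartingale. On $\{\nu>0\}$ its first factor lies in $[1/2,1]$. ∎

### 3.2 REJECTION OF WRONG INPUTS

Let $h$ be a large integer and $D=\sqrt h$. We say that $u$ has *scale $h$* if $e^{-h-1}<\|u\|\le e^{-h}$.

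**Definition 1** *Put $V_n=S_n-S_t$. A triple $a<t<b$ is an $h$-valley if:*

- *(V1) $b-a\le h^3$, and $d_n\ge h^{-6}$ for $a\le n<b$;*
- *(V2) $V\ge0$ on $[a,b]$, and $V_a,V_b\ge h+10D$;*
- *(V3) moving away from $t$ in either direction within $[a,b]$, once $V$ reaches $h/2$ it stays above $20D$.*

**Lemma 4** *Fix $0<c<1$, and let $\delta$ be small enough in terms of $r$ and $c$. Let $h$ be large, $a<t<b$, and $u^0\in U$ of scale $h$. With $Q_t$-probability at most $h^Ce^{-cD}$, the triple is an $h$-valley on which some sequence $u$ with $\|u-u^0\|\le2e^{-h-D}$ survives.*

*Proof.* We follow a surviving solution down to the bottom and up the other side. The deterministic estimates below assume that the triple is an $h$-valley.

**Descent.** For $a\le n<t$ let

$$W_n=\sum_{j=n}^{t-1}\frac{e^{V_j-V_n}}{|g_j|},\qquad\text{so that}\qquad W_n=\frac1{|g_n|}+|g_n|W_{n+1}\ge2\sqrt{W_{n+1}} .$$

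Let $m'$ be the last time in $[a,t)$ with $V_{m'}\ge h+D$. For a constant $K$, let $a'$ be the last time in $[a,m']$ with $W_{a'}\le K$, or $a$ if there is none. Both are stopping times in reversed time.

Apply Lemma 3 in reversed time from $m'$ to $a'$, with exponent $1/8$ and

$$\beta=1/W,\qquad\alpha=1/|g_n|,\qquad X=1+\frac{1}{g_n^2W_{n+1}}.$$

We may take $q=M(\theta_--1/8)>1$ and $C_0=M(\theta_--1/4)<\infty$. The smallness condition holds for a large $K$ depending only on $r$. The product of the $X$'s is $W_{a'}e^{V_{a'}}/(W_{m'}e^{V_{m'}})$. Outside an event of probability $2e^{-D}$ it is at most $e^{8D}$, which we now assume.

By (V1), $W_{m'}e^{V_{m'}}\le h^{15}e^{h+D}$. Therefore, for $a'\le n<t$,

$$e^{V_n}\le4W_{a'}e^{V_{a'}}<e^{h+10D}. \tag{7}$$

By (V2), $a'\ne a$, so $W_{a'}\le K$. Taking $n=m'$ in (7) gives $e^{V_{a'}}\ge e^{h+D}/(4K)$.

**Bottom.** Let $m$ be the first time after $t$ with $V_m\ge h/2$. Then $t+J\le m<b$. By (7) and (V3), $V_n-V_j\le h-10D$ whenever $a'\le j\le n\le m$. For a surviving solution, the quantities in Lemma 1(a) on $[a',m]$ thus satisfy

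$$B_n\le\delta e^{V_n-V_{a'}}+2h^3\min(e^{-10D},e^{V_n-h}).$$

So $\sum B_n/|g_n|\le\delta K+o(1)$, and that lemma applies if $\delta K\le1/20$. Since $e^{V_n-V_{a'}}\le4K$, it gives $e^{-V_n}z_n^2\le h^Ce^{-h-D}$.

We insert this in (6) on $[a',m]$. The term containing $z_{a'}$ is at most $e^{-h-D}$. Replacing $u$ by $u^0$ costs at most $2h^3e^{-h-D}$, and extending the sum back to $a$ costs at most $h^3e^{-h-20D}$. With $L=\Lambda_{a,t,m}(u^0)$ and $\xi=h^Ce^{-h-D}$, we obtain

$$\Big|\frac{G_t}{G_m}z_m-L\Big|+\|u\|\sum_{m<j\le b}e^{-V_j}\le\xi, \tag{8}$$

where (V3) bounds the second term.

**Ascent.** Let $\zeta$ solve (3) with zero input from $\zeta_m=LG_m/G_t$. Let $\nu$ be the first $n\in[m,b]$ with $|\zeta_n|\ge2\delta$, or $b$ if there is none. Put

$$\hat g_n=|g_n|+3r|\zeta_n|,\qquad X_n=\hat g_n\frac{|\zeta_n|}{|\zeta_{n+1}|}\ge1,\qquad Z=\prod_{m\le n<\nu}X_n .$$

Let $s_n$ be the distance from the midpoint $x_n+\zeta_n/2$ to $\frac12\mathbb Z$. We claim that $X_n\le1+2|\zeta_n|/s_n$ for $n<\nu$.

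- If no integer separates $x_n$ and $x_n+\zeta_n$, then $|\zeta_{n+1}/\zeta_n|$ equals $|f'|$ at the midpoint. This is at least $2rs_n$ and at least $\hat g_n-4r|\zeta_n|$.
- Otherwise $|\zeta_{n+1}|=2rs_n(1-|\zeta_n|)$, and $|\zeta_n|\le1/5$ gives $X_n\le|\zeta_n|/s_n$.

Given the past, $s_n$ has a bounded density. Lemma 3 therefore applies for small $\delta$, with $\beta_n=|\zeta_n|\le8\delta$, $\alpha_n=|g_n|$ and $q=M(\theta_++c)$. It shows that $Z^c$ has conditional mean at most two, given the states before $m$.

Suppose that $Z\xi<|L|/2$. As long as $|z_n-\zeta_n|\le|\zeta_n|/2$,

$$|z_{n+1}-\zeta_{n+1}|\le\hat g_n|z_n-\zeta_n|+\|u\|.$$

Using $\hat g_n\ge|g_n|$ and (8), induction gives, for $m\le n\le\nu$,

$$|z_n-\zeta_n|\le\xi e^{V_m}\prod_{m\le j<n}\hat g_j\le\frac{Z\xi}{|L|}|\zeta_n|<\frac{|\zeta_n|}2 .$$

Moreover $|\zeta_\nu|\ge2\delta$, because $\nu=b$ would give $|\zeta_b|\ge|L|e^{V_b}/Z>2\xi e^{h+10D}>1$. Hence $|z_\nu|>\delta$, contradicting survival.

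Survival therefore requires $Z\xi\ge|L|/2$. By Markov's inequality and Lemma 2, summed over the at most $h^3$ values of $m$, this has probability at most $Ch^3(\xi e^h)^c\le h^Ce^{-cD}$. ∎

We now fix $c\in(p/(p+1),1)$ and a corresponding $\delta$. In a subspace of $U$ of dimension $j$, the elements of scale $h$ are covered by at most $(3e^D)^j$ balls of radius $e^{-h-D}$ centered at such elements.

## 4. PERFORMANCE BOUNDS

Section 4.1 proves Theorem 1 and Section 4.2 proves Theorem 2. Write $H=\log(1/\epsilon)$. We require $2A\le e^{-h_*}$, where $h_*$ is a large power of two, chosen below in terms of $r$ and the dictionary. Only scales $h_*\le h\le H$ then need to be rejected.

### 4.1 THE CRITICAL GAIN

Here $r=e$, and "with high probability" refers to $H\to\infty$. We use three standard facts [13]:

- The rescaled walk $S$ converges to Brownian motion (Donsker).
- The distance of Brownian motion from its running maximum is distributed, as a process, like its absolute value (Lévy).
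- Almost surely, distinct local minima of a Brownian path have distinct values.

#### 4.1.1 Counting Valleys

Fix a height $H'$ and let $\sigma_0=0$. For odd $i$, let $\sigma_i$ be the first time at which $S$ is at least $H'$ below its maximum since $\sigma_{i-1}$. For even $i$, use the first time it is at least $H'$ above its minimum since $\sigma_{i-1}$. Let $n_{i-1}$ be the time of that extremum. The increments of $\sigma$ are independent, so the first two facts give

$$\sigma_j/H'^2\to\tau_j\quad\text{in distribution}. \tag{9}$$

The times $n_0,n_2,\dots$ are peaks, and $n_{2i-1}$ minimizes $S$ on $[n_{2i-2},n_{2i}]$. Every rise of $S$ within $[n_{2i},\sigma_{2i+2})$ is less than $H'$. Indeed, the walk stays in a band of width less than $H'$ until it leaves at the bottom at $\sigma_{2i+1}$, after which the definition of $\sigma_{2i+2}$ applies. Likewise, every fall within $[0,\sigma_1)$ or $[n_{2i-1},\sigma_{2i+1})$ is less than $H'$.

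Triples are called *nonoverlapping* if their intervals $[a,b)$ are disjoint.

**Lemma 5** *Let $U'\subset U$ be a fixed subspace of dimension $j$.*

*(a) Let $\mathcal E_h$ be the event that some $u\in U'$ of scale $h$ survives on each of $j+1$ nonoverlapping $h$-valleys in $[0,h^3]$. Then $\sum_h\Pr(\mathcal E_h)<\infty$.*

*(b) With high probability, for any $j$ nonoverlapping triples in $[0,H^3]$ with $b\ge t+J$, the map $\Lambda:U'\to\mathbb R^j$ formed by their measurements is invertible, and $\|\Lambda^{-1}\|\le H^C$.*

*(c) Fix $i\ge1$ and $\gamma,\eta>0$, and let $H'=(1+\eta)H$. With high probability, $(n_{2i-2},n_{2i-1},\sigma_{2i})$ is an $h$-valley for every $h\in[\gamma H,H]$.*

*Proof.* (a) Fixed nonoverlapping triples involve independent states. Summing Lemma 4 over their positions and over the covering balls gives

$$\Pr(\mathcal E_h)\le h^Ce^{(j-c(j+1))\sqrt h},$$

which is summable by the choice of $c$.

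(b) Fix the triples. Choose a unit vector $u^i$ annihilated by all measurements except the $i$th, using only the states in the other triples. By Lemma 2, $|\Lambda_i(u^i)|\ge H^{-20j}$ except with probability $CH^{-10j}$. When this holds for all $i$, the vectors $\Lambda u^i$ lie along the coordinate axes and give the required bound. There are $O(H^{9j})$ choices of triples.

(c) Conditions (V1) and (V2) follow from (9) and the construction. If (V3) fails, the triple contains a time with $V\le20\sqrt H$, separated from the bottom by a point with $V\ge\gamma H/2$.

By (9) we may restrict to $\sigma_{2i}\le CH^2$, at an arbitrarily small cost in probability. Along any sequence $H\to\infty$, couple the rescaled walks to converge almost surely, uniformly on compact intervals. Infinitely many failures would then give the limiting path two distinct local minima with the same value. This has probability zero. ∎

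#### 4.1.2 Upper Bound

Fix $\eta>0$, take $H'=(1+\eta)H$, and let $N=\sigma_{2k+2}$. We show that $T(\epsilon)\le N$ with high probability. Let $\gamma>0$ be small.

First consider scales $\gamma H\le h\le H$. An admissible input this close to $y$ uses the same dictionary elements, so $u\in U_y$. With high probability $N\le(\gamma H)^3$, and Lemma 5(c) supplies $k+1$ valleys before time $N$. Lemma 5(a) then rejects all these scales.

For the remaining scales we use all of $U$. Apply Lemma 5(c) to the first triple of height $4h_0$, and use (9). For large $h_0$, an interval of length $h_0^2$ then contains, with probability at least a constant $c_1>0$, a triple that is an $h$-valley for all $h\in[h_0,2h_0]$.

There are $\lfloor\min(h_0,\gamma H^2/h_0^2)\rfloor$ disjoint intervals of this length before time $\min(h_0^3,\gamma H^2)$. The probability that fewer than $p+1$ succeed decreases exponentially in their number. Fix a power of two $h_1\ge h_*$ and sum over powers of two $h_0\in[h_1,\gamma H]$. All scales in $[h_1,\gamma H]$ are rejected by time $\gamma H^2$, except with probability at most

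$$C(e^{-c_2h_1}+e^{-c_2/\gamma})+\sum_{h\ge h_1}\Pr(\mathcal E_h), \tag{10}$$

where $c_2>0$ is constant.

The same estimates show that, if $h_*$ is large enough, an interval of length $h^3$ rejects any given scale $h\ge h_*$ with probability at least $1/2$. By independence, the finitely many scales in $[h_*,h_1)$ are rejected by time $\gamma H^2$ with high probability.

Finally let $h_1\to\infty$ and $\gamma\to0$. Both (10) and the limit of $\Pr(N<\gamma H^2)$ tend to zero, which proves the upper bound.

#### 4.1.3 Lower Bound

Now take $H'=(1-\eta)H$ with $\eta$ small, and let $N=\sigma_{2k+2}-1$. We construct an input that is confusable at time $N$ and more than $\epsilon$ from $y$. With high probability, $N\le H^3$ and $d_n\ge H^{-6}$ for $n\le H^3$. We assume these bounds.

**A close passage by a fold.** Put $V_n=S_n-S_{n_1}$. For $1\le i\le H^{3/5}$, let $\nu_i$ be the first time after $\sigma_2$ with $V\ge v_i=(1-\eta/3)H+2i$. These stopping times are finite, and they are distinct because the steps of $S$ are at most one. Each $x_{\nu_i}$ is uniform and independent of the earlier states. With high probability, therefore, there is a first $\nu_i$ with $d_{\nu_i}\le H^{-1/2}$. Call it $n^*$.

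Optional stopping applied to $e^{V_n/2}$ gives

$$(M(1/2)-1)\ \mathrm E\!\!\sum_{\sigma_2\le n<\nu_i}\!\!e^{(V_n-v_i)/2}\le e^{1/2}.$$

Let $Y_i=\sum_{\sigma_2\le n<\nu_i}e^{V_n-V_{\nu_i}}/d_n$. Since $d_n$ is independent of the earlier states and $\mathrm E\,d_n^{-1/2}=4$, we get $\mathrm E\,Y_i^{1/2}\le C$. The probability that some $i$ has both $Y_i>H^{1/4}$ and $d_{\nu_i}\le H^{-1/2}$ is thus at most $CH^{3/5-1/8-1/2}\to0$. Times between $n_1$ and $\sigma_2$ contribute exponentially little, so with high probability

$$\sum_{n_1\le n<n^*}\frac{e^{V_n-V_{n^*}}}{d_n}\le2H^{1/4},\qquad(1-\tfrac\eta3)H\le V_{n^*}\le(1-\tfrac\eta4)H. \tag{11}$$

We also assume $V_{n_2}\ge H$, which ensures $n^*<n_2$. The limiting probability of this event is the probability that Brownian motion rises by $\eta$ before falling $1-\eta$ below its running maximum. It tends to one as $\eta\to0$.

**Construction.** Let $u\in U_y$ with $\|u\|\le\rho=e^{-(1-\eta/2)H}$. Set $z=0$ at the peaks $n_0,n_2,\dots,n_{2k}$. From each peak, solve (3) forward to the next bottom and backward to the previous one. At the two ends, continue to $N$ and to $0$. The bounds on rises and falls make Lemma 1 applicable, with

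$$B_n\le H^3e^{-\eta H/2}.$$

Between consecutive peaks with bottom $t$, we also have $B_n\le H^3\rho e^{S_n-S_t}$.

We make one change. The map $f$ is even about every point of $\frac12\mathbb Z$. At time $n^*$, replace $x_{n^*}+z_{n^*}$ by its mirror image in the point of $\frac12\mathbb Z$ nearest to $x_{n^*}$. This leaves $z_{n^*+1}$ unchanged and gives

$$d_{n^*}\le|z_{n^*}|\le3d_{n^*}. \tag{12}$$

Solve backward from this new value to $n_1$. The bound $B_n$ gains the term $3H^{-1/2}e^{V_n-V_{n^*}}$, so by (11) Lemma 1(b) still applies. All pieces are continuous in $u$ and satisfy $|z_n|\le7H^{-1/2}\le\Delta$.

It remains to join the pieces at the $k$ bottoms $n_1,n_3,\dots,n_{2k-1}$. Let $\mu(u)\in\mathbb R^k$ list the forward value minus the backward value at each. Let $\Lambda$ consist of the measurements for the triples $(n_{2i-2},n_{2i-1},n_{2i})$. Applying (6) on both sides of each bottom gives

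$$\|\mu(u)-\Lambda u\|\le H^C\big(\rho e^{-\eta H/2}+e^{-V_{n^*}}\big)\le H^Ce^{-\eta H/6}\rho .$$

By Lemma 5(b), the map $u\mapsto u-\Lambda^{-1}\mu(u)$ sends the ball of radius $\rho$ into itself. Brouwer's theorem gives a $u$ with $\mu(u)=0$. Then $y+u$ is admissible and confusable at time $N$.

Suppose that $\|u\|\le\epsilon$. Every rise of $S$ on $[n_0,n^*]$ is at most $(1-\eta/4)H$. Lemma 1(a), started from $z_{n_0}=0$, gives $|z_{n^*}|\le2H^3e^{-\eta H/4}$, contradicting (12). Hence $\|u\|>\epsilon$, and $T(\epsilon)\ge\sigma_{2k+2}$.

Combining the two bounds with (9) and letting $\eta\to0$ proves the first assertion of Theorem 1.

#### 4.1.4 The Linearized Model

Replace (3) by $z_{n+1}=g_nz_n+u_n$. The left side of (6) now vanishes, so a triple of height $H'$ forces $|\Lambda_{a,t,b}(u)|\le2\delta e^{-H'}$.

The first $p$ triples of height $\sqrt H$ are complete in time $o(H^2)$ with high probability. By Lemma 5(b) they force $\|u\|\le H^Ce^{-\sqrt H}$, and hence $u\in U_y$. The first $k$ triples of height $(1+\eta)H$ then force $\|u\|\le\epsilon$ by time $\sigma_{2k}$.

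Conversely, take the height $(1-\eta)H$. Before $\sigma_{2k}$, the construction above, without the reflection, has only $k-1$ joining conditions. They are linear, so they have a solution in $U_y$ of norm $\rho>\epsilon$. By (9) the limit is $\tau_{2k}$. This completes the proof of Theorem 1. ∎

### 4.2 NONCRITICAL GAINS

By monotonicity of $T$, it suffices to consider integer $H$.

#### 4.2.1 Upper Bound

Under $Q_t$, the heights $V$ read forward and backward from $t$ are independent random walks with finite variance. Their drifts are $\lambda_\pm=|M'(\theta_\pm)|>0$. Give the two sides of a triple the lengths $\lceil(h+h^{2/3})/\lambda_\pm\rceil$.

Both walks stay nonnegative with probability bounded below. The following further properties hold with probability tending to one:

- Both end heights lie in $[h+10D,h+2h^{2/3}]$, by Chebyshev's inequality.
- (V3) holds, by the strong law of large numbers.
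- (V1) holds, since $Q_t(d_n<h^{-6})\le Ch^{-3}$.

On these events the likelihood ratio of the true law to $Q_t$, for the states in $[a,b)$, is

$$e^{\theta_-V_a-\theta_+V_b}\ge e^{-|\kappa|(h+2h^{2/3})}.$$

By Lemma 4, if $h_*$ is large and $h\ge h_*$, an interval of length $Ch$ rejects a given covering ball with true probability at least $C^{-1}e^{-|\kappa|(h+2h^{2/3})}$.

Disjoint intervals are independent. For $\eta>0$ and large $H$, summing over scales and balls gives

$$\Pr\big(T(\epsilon)>e^{(|\kappa|+\eta)H}\big)\le H(3e^{\sqrt H})^p\exp(-e^{\eta H/2}). \tag{13}$$

#### 4.2.2 Lower Bound

Fix $0<\theta<|\kappa|$ and take $u\in U_y$ with $\|u\|=2\epsilon$. For small $\epsilon$ the input $y+u$ is admissible. We show that

$$\Pr(T(\epsilon)\le N)\le CN\epsilon^\theta. \tag{14}$$

If $r<e$, choose $0<\rho\le\Delta$ with $\mathrm E(|g_n|+r\rho)^\theta<1$. Define $R_0=0$ and

$$R_{n+1}=(|g_n|+r\rho)R_n+1.$$

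Then $\sup_n\mathrm ER_n^\theta<\infty$, by subadditivity when $\theta\le1$ and Minkowski's inequality otherwise. Start from $z_0=0$. By (4), $|z_n|\le2\epsilon R_n$ for as long as $2\epsilon R_n\le\rho$. Markov's inequality gives (14).

If $r>e$, then $\theta<1/2$. Choose $0<\rho\le\Delta$ with $(1+2\rho)^\theta M(-\theta)<1$. Define $R_N=0$ and

$$R_n=(1+2\rho)(R_{n+1}+1)/|g_n|.$$

Again $\mathrm ER_n^\theta\le C$. Suppose that $2\epsilon(R_{n+1}+1)\le\rho d_n|g_n|$ for all $n<N$. Then (5) gives a backward solution from $z_N=0$ with $|z_n|\le2\epsilon R_n\le\rho$. Since $d_n|g_n|\ge2d_n^2$, we have $\Pr(d_n|g_n|\le s)\le Cs^\theta$. As $R_{n+1}$ is independent of $x_n$, each condition fails with probability at most $C\epsilon^\theta$. This proves (14).

Apply the Borel–Cantelli lemma to (13), and to (14) with $N=\lfloor e^{(\theta-\eta)H}\rfloor$. Letting $\theta\to|\kappa|$ and $\eta\to0$ proves Theorem 2. ∎

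### 4.3 THE NOISY CASE

Fix $\eta>0$ and add to each step of (1) an unknown disturbance of size at most $\epsilon^{1+\eta}$, independent of the drive and initial state. Allow each competing input its own disturbance with the same bound. Then the limit $\tau_{2k+2}$ is unchanged, and Theorem 2 holds in probability.

Indeed, the states remain independent and uniform, and the lower bounds follow by giving both inputs the same disturbance. For the upper bounds, two disturbances differ by at most $e^{-h-D}$ at every scale $h\le H$, once $H$ is large. Lemma 4 allows for this, since it covers arbitrary sequences within twice the radius of a covering ball.

## 5. FUTURE WORK

The uniform drive makes the states independent. A tonal drive, such as the one used for the delay circuit in [1], would require other methods. Our guarantees also concern one fixed input and a fixed dictionary; continuously unknown frequencies and growing sparsity are not covered.

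The main practical problem is decoding. The proofs suggest locating the deep valleys, solving for the coefficients with $k$ of them, and using one more to discard reflected solutions. We have not analyzed such an algorithm.

## 6. SUMMARY

We determined the acquisition time of a subsampled, randomly driven logistic receiver for weak sparse inputs and small bounded ADC errors. Among gains $1<r\le4$, only $r=e$ attains root-exponential accuracy, and every other gain gives an explicit power law. At the critical gain the acquisition time has an exact limit law, set by the arrival of $k+1$ deep valleys in the accumulated loop gain. The linearized model counts only $k$, because it does not see trajectories reflected at a fold.
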